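# A Single-Letter Formula for the Sample–Communication Tradeoff in Two-Party Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties observe the two coordinates of independent samples and must decide whether the joint distribution is $P$ or $Q$. How many bits must they exchange, and how far does this number fall when more samples are available? We answer this question, up to universal constant factors, for every pair of distributions on finite alphabets, every sample size, and every number of rounds. The answer is a single-letter formula that compares the information cost of a protocol for one sample with Han's exponent against a slightly contaminated alternative. It holds when one error probability is constant and the other is any small $\varepsilon$, with an additive slack of $O(\log 1/\varepsilon)$ bits that disappears for independence testing. We deduce an explicit formula for one-way independence testing of any source, and an extension of maximal correlation that decides when a bounded number of bits suffices. Furthermore, two convex families of distributions can be tested with $O(\log\log n)$ times the communication that their hardest pair needs with $n$ samples, and this factor can be necessary.**

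## I. Introduction

Parties $\mathcal P_1$ and $\mathcal P_2$ hold $X^n$ and $Y^n$, where the pairs $(X_i,Y_i)$ are drawn independently from one of two known distributions $P$ and $Q$. They exchange messages, after which $\mathcal P_2$ must name the distribution. If the data were in one place, the only resource would be the number of samples. At constant error, that number is the reciprocal of the squared Hellinger distance, up to factors that do not depend on $P$, $Q$, or the alphabet (*cf.* [13], [16]). Is there an equally general formula when bits are counted as well as samples?

Sahasranand and Tyagi [17] showed that the two resources can be traded. For $Q=P_XP_Y$ and unlimited samples, they bounded the one-way communication above using maximal correlation and below using hypercontractivity. Their bounds meet for binary and Gaussian symmetric sources, and they left general sources and interaction open. Later work gave interactive bounds for symmetric sources [10], Gaussian vectors [18], sparse binary sources [15], and the gap majority of a Boolean function [19]. Independence testing with an unknown distribution was studied in [2].

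Arbitrary pairs $(P,Q)$ have been studied mainly through the error exponent at a fixed rate, following Ahlswede and Csiszár [1]. The basic schemes are quantization [11] and quantization with binning [20]. A recent converse bounds the one-way exponent by Han's expression under the constraint $I(U;X|Y)\le R$; see Wu and Watanabe [22, Theorem 5], who credit it to a concurrent work. However, exponents do not determine even the order of the communication needed for a given error. Let $(X,Y)$ be a random incident point–line pair in a projective plane of order $q$, tested against independence. As the error $\varepsilon$ tends to $0$, sending raw samples takes at most $(3+o(1))\log(1/\varepsilon)$ bits, whatever $q$ is. Yet constant error already needs $\log q-O(1)$ bits, by Theorem 5 below.

In this paper, we give a formula for the general problem. Consider an interactive protocol $W$ for a *single* sample. It has an internal information cost $I_P(W)$, and it yields an amount of evidence $D_W(P\|Q)$ given by Han's exponent. We show that errors $(1/4,\varepsilon)$ can be attained with $n$ samples, $r$ rounds, and $l\ge r+\ln(1/\varepsilon)$ bits if and only if some $r$-round $W$ satisfies

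$$n\gtrsim\frac{\ln(1/\varepsilon)}{D_W(P\|Q_\varepsilon)},\qquad l\gtrsim I_P(W)\cdot\frac{\ln(1/\varepsilon)}{D_W(P\|Q_\varepsilon)},\qquad Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P.$$

Here $n$, $l$, and $r$ may change by universal constant factors, and one-way protocols remain one-way. Thus, in this range, quantizing the samples separately and binning the result is order-optimal for every pair of hypotheses. The contamination of $Q$ by $\varepsilon P$ is the ingredient that the asymptotic theory misses.

Three consequences follow. First, we determine the quantity $C(1/4,\varepsilon)$ of [17] for every source, up to a universal factor. Second, we extend their maximal correlation bound to arbitrary $P$ and $Q$. Third, we prove a minimax theorem for convex composite hypotheses. It implies that, for the hardest input distributions of any communication problem, $n$ samples reduce the communication by a factor of at most $O(\log\log n)$.

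Our scheme compresses many copies of $W$, in the spirit of Braverman and Rao [6], and then tests a sum of statistics by hashing. It uses the sampling method behind the Poisson matching lemma [14] and the backtracking method of [9] (*cf.* [12]).

For the converse, we extract $W$ from a given test by the embedding of [3], [6], and extend the coupling argument of [22] to interaction. This step alone gives $D_W(P\|Q)$, which can be far too large. The main new step shows that every test can be made to tolerate contamination at a constant-factor cost. Its proof feeds the extracted protocol back into our scheme.

Section II states the problem and the results. Section III presents the scheme, Section IV proves the lower bounds, and Section V derives the consequences. Open problems are collected in Section VI.

*Notation.* We write $\log$ and $\ln$ for binary and natural logarithms. Information quantities are in nats, and $d(p\|q)$ is the binary divergence. Constants implied by $O$, $\Omega$, and $\Theta$ are universal unless a subscript says otherwise. Throughout, $Q_t=(1-t)Q+tP$, $M=(P+Q)/2$, $b=\ln(1/\varepsilon)$, and $\varepsilon_0=10^{-7}$. The letter $K$ denotes a sufficiently large universal integer. We set $r^*=1$ if $r=1$, and $r^*=Kr$ otherwise.

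## II. Minimum communication for two-party hypothesis testing

Let $P\neq Q$ be distributions on a finite set $\mathcal X\times\mathcal Y$, with no assumption on supports or marginals. The samples are i.i.d. with law $P$ under $\mathcal H_0$ and $Q$ under $\mathcal H_1$.

In a *deterministic test*, the parties alternately send prefix-free binary messages, starting with $\mathcal P_1$. Each message is a function of the sender's samples and the earlier messages. Then $\mathcal P_2$ declares a hypothesis based on $Y^n$ and the messages. A *test* is a deterministic test chosen using shared randomness.

An $(n,l,r,\delta,\varepsilon)$-*test* uses $n$ samples and, in the worst case, at most $l$ bits and $r$ messages. It errs with probability at most $\delta$ under $\mathcal H_0$ and at most $\varepsilon$ under $\mathcal H_1$. Only the first message ever needs to be empty, so we may assume $r\le l+1$.

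**Definition 1.** The minimum communication $C_r(n,\delta,\varepsilon)$ is the least $l$ for which an $(n,l,r,\delta,\varepsilon)$-test exists. Its infimum over $n$ is $C_r(\delta,\varepsilon)$, and its infimum over $n$ and $r$ is $C_\infty(\delta,\varepsilon)$.

An *$r$-round channel* is a kernel of the form

$$W(u|x,y)=\prod_{j\text{ odd}}W_j(u_j|x,u^{j-1})\prod_{j\text{ even}}W_j(u_j|y,u^{j-1}),\qquad u=(u_1,\dots,u_r).$$

The alphabet of $u_j$ is finite and may depend on $u^{j-1}$. For an input law $\mu$, let $\mu W$ be the resulting law of $(U,X,Y)$, and let $\mathbb E_\mu$ be the expectation under it. Define

$$I_\mu(W)=I(U;X|Y)+I(U;Y|X)\quad\text{under }\mu W,$$

$$D_W(\mu\|\nu)=\min\big\{D(R\|\nu W):\ R_{UX}=(\mu W)_{UX},\ R_{UY}=(\mu W)_{UY}\big\}.$$

The second quantity is Han's exponent [11].

**Definition 2.** The single-letter cost of testing $P$ against $Q$ is

$$\Gamma_r(n,\varepsilon)=\inf\left\{b\left(1+\frac{I_P(W)}{D_W(P\|Q_\varepsilon)}\right):\ W\text{ has }r\text{ rounds},\ \ nD_W(P\|Q_\varepsilon)\ge b\right\}.$$

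For $n=\infty$, the constraint is $D_W(P\|Q_\varepsilon)>0$. The infimum of an empty set is $\infty$.

*Remark 1.* Both functionals in Definition 2 are averages over $u$ of functions of $P_{XY|U=u}$. By Carathéodory's theorem, $\max\{|\mathcal X|,|\mathcal Y|\}+2$ symbols per round suffice. Hence $\Gamma_r$ is a finite-dimensional optimization whose size does not depend on $n$ or $\varepsilon$.

### A. Upper bound

**Theorem 1** (Upper bound). *For all $P,Q,n,r$ and $0<\varepsilon\le\varepsilon_0$,*

$$C_{r^*}(Kn,1/4,\varepsilon)\le K\big(\Gamma_r(n,\varepsilon)+r\big).$$

*The same resources suffice for testing $P$ against $Q_\varepsilon$ with these errors.*

### B. Lower bound

**Theorem 2** (Lower bound). *For all $P,Q,n,r$ and $0<\varepsilon\le\varepsilon_0$,*

$$C_r(n,1/4,\varepsilon)+r+\ln\frac1\varepsilon\ \ge\ \frac1K\,\Gamma_{r^*}(8n,\varepsilon).$$

Letting $n$ grow and using $r\le l+1$ gives the following.

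**Corollary 3.** *For $0<\varepsilon\le\varepsilon_0$,*

$$C_1(1/4,\varepsilon)+b=\Theta\big(\Gamma_1(\infty,\varepsilon)\big),\qquad C_\infty(1/4,\varepsilon)+b=\Theta\Big(\min_r\{r+\Gamma_r(\infty,\varepsilon)\}\Big).$$

*Remark 2.* A constant number of repetitions reduces any $\varepsilon\in(\varepsilon_0,1/4]$ to $\varepsilon_0$. In the same way, $1/4$ can be replaced by any smaller positive constant.

### C. Constant probability of error

At constant error, the formula has a quadratic form. Call a real function *additive* if it can be written as $F(u,x,y)=f(u,x)+g(u,y)$. With the convention $0/0=0$, let

$$S_W=\sup_{F\text{ additive}}\frac{(\mathbb E_PF-\mathbb E_QF)^2}{\mathbb E_PF^2+\mathbb E_QF^2}\in[0,2].$$

**Theorem 4.**

1) *Every $r$-round channel with $S_W>0$ yields a test with $O(1/S_W)$ samples, $O(r+I_M(W)/S_W)$ bits, $r^*$ rounds, and both errors at most $1/4$.*
2) *Every $(n,l,r,1/4,1/4)$-test yields an $r^*$-round channel with $S_W\ge1/(Kn)$ and $I_M(W)\le K(l+r)/n$.*

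Next, let $v_1(f)=\mathbb E\,\mathrm{Var}(f(X)|Y)$ and $v_2(g)=\mathbb E\,\mathrm{Var}(g(Y)|X)$, both computed under $M$. Define the *relative maximal correlation* $\varrho=\varrho(P,Q)$ as the least constant such that

$$\big|\mathbb E_P[f(X)g(Y)]-\mathbb E_Q[f(X)g(Y)]\big|\le\varrho\sqrt{v_1(f)v_2(g)}\tag{1}$$

for all real $f,g$. If there is no such constant, set $\varrho=\infty$. When $Q=P_XP_Y$, we have $\varrho=\rho_m/(1-\rho_m^2/4)$, where $\rho_m$ is the maximal correlation of $P$.

**Theorem 5.** *For all $P\ne Q$,*

$$2\log\frac1\varrho-4\ \le\ C_\infty(1/4,1/4)\ \le\ C_1(1/4,1/4)\ \le\ K\Big(1+\frac1{\varrho^2}\Big).$$

Thus a family of testing problems can be solved with a bounded number of bits exactly when $\varrho$ is bounded away from $0$. The order of the lower bound is attained by projective planes, for which $\rho_m=\sqrt q/(q+1)$. The order of the upper bound is attained by binary symmetric sources [10].

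### D. Special cases: Independence testing and bounded likelihood ratios

Suppose that $P_X$ and $P_Y$ have full support. For a distribution $\nu_X$ on $\mathcal X$, let $\nu_Y$ be its image under $P_{Y|X}$.

**Corollary 6.** *For $Q=P_XP_Y$ and $0<\varepsilon\le\varepsilon_0$,*

$$C_1(1/4,\varepsilon)=\Theta\left(\ln\frac1\varepsilon\cdot\left(1+\inf_{\nu_X:\,\nu_Y\ne P_Y}\frac{D(\nu_X\|P_X)-D(\nu_Y\|P_Y)}{D\big(\nu_Y\,\|\,(1-\varepsilon)P_Y+\varepsilon\nu_Y\big)}\right)\right).$$

When the likelihood ratio is bounded, we also obtain the joint dependence on the two errors.

**Corollary 7.** *If $\tau P\le Q\le P/\tau$ for some $\tau>0$, then for all $\delta,\varepsilon\in(0,1/4]$,*

$$C_1(\delta,\varepsilon)+\log\frac1{\delta\varepsilon}=\Theta_\tau\Big(\big(1+C_1(1/4,1/4)\big)\log\frac1{\delta\varepsilon}\Big).$$

### E. Composite hypotheses

**Theorem 8.** *Let $\mathcal A_0,\mathcal A_1$ be closed convex sets of distributions on $\mathcal X\times\mathcal Y$, and let $n\ge4$. Suppose that each pair $(P,Q)\in\mathcal A_0\times\mathcal A_1$ has a test with $n$ samples, $l$ bits, and both errors at most $1/4$. Then a single test with $O(n\log\log n)$ samples and $O((l+1)\log\log n)$ bits has both errors at most $1/4$ for all such pairs. There are examples with $l=1$ in which every such test needs $\Omega(\log\log n)$ bits.*

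For a partial Boolean function $\phi(x,y)$, let $\mathcal A_i$ consist of all distributions on $\phi^{-1}(i)$. These sets contain the point masses, so the test of Theorem 8 computes $\phi$. Hence, for every $n\ge4$, some pair needs $\Omega(R(\phi)/\log\log n)-1$ bits even with $n$ samples, where $R(\phi)$ is the public-coin communication complexity. This is a communication counterpart of the theorem of Bassilakis et al. [4] for query complexity; see also [5].

## III. The scheme achieving our upper bounds

### A. Testing an additive statistic

A *predictor* for $W$ is a family of strictly positive kernels $V_j$ of the same form as the $W_j$, except that they use the listener's input in place of the speaker's. Its *cost* is $L=\sum_j\lambda_j$, where $\lambda_j=\ln(W_j/V_j)$. The function $L$ is additive on the set where $W>0$.

For each fixed $(x,y)$, we have $\mathbb E[e^{-\lambda_j}|U^{j-1}]\le1$. Therefore, under any input law and for $\Lambda>0$,

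$$\mathbb E e^{-L}\le1,\qquad \mathbb EL\ge0,\qquad \Pr[L>\Lambda]\le(\mathbb EL+1)/\Lambda.\tag{2}$$

The last bound holds because the negative part of $L$ has mean at most $1$. Also, by the chain rule,

$$I_\mu(W)=\inf_V\mathbb E_\mu L.\tag{3}$$

Running $W$ and $V$ on $m$ samples in parallel again gives an $r$-round channel and a predictor. We write $F_m$ and $L_m$ for the sums of $F$ and $L$ over the samples.

**Lemma 9.** *Let $W$ be an $r$-round channel, $L$ the cost of a predictor, $F$ additive, $\Lambda\ge r$ an integer, and $J$ a closed interval of length at most $\Lambda$. There is a protocol with $O(\Lambda)$ bits and $r^*$ rounds, after which $\mathcal P_2$ accepts or rejects, such that for every $(x,y)$ and $U\sim W(\cdot|x,y)$,*

$$\Pr[L\le\Lambda,\ F\in J]-4e^{-\Lambda}\ \le\ \Pr[\text{accept}]\ \le\ \Pr[L\le\Lambda+1,\ \mathrm{dist}(F,J)\le1]+e^{-\Lambda}.$$

*Proof.* All hashes below are uniformly random functions drawn from the shared randomness.

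*1) Sampling.* Attach a shared, independent, unit exponential variable $\xi(u^j)$ to every prefix $u^j$. After a prefix $u^{j-1}$, the speaker chooses the symbol $z$ minimizing $\xi(u^{j-1}z)/W_j(z)$. The listener ranks the symbols in increasing order of $\xi(u^{j-1}z)/V_j(z)$. The path $U$ formed by the speakers' choices has law $W(\cdot|x,y)$. Let $N_j$ be the listener's rank of $U_j$.

Given $U^{j-1}$, the speaker's minimum $\theta$ is a unit exponential independent of $U_j$. Given also $\theta$ and $U_j$, the variable of any other symbol $z$ is $\theta W_j(z)$ plus a unit exponential. So $z$ is ranked before $U_j$ with probability at most $\theta e^{\lambda_j}V_j(z)$. This gives $\mathbb E[N_j|U]\le1+e^{\lambda_j}$. The $N_j$ are independent given $U$, so

$$\mathbb E\Big[e^{-L}\prod_jN_j\Big]\le\mathbb E\prod_j(1+e^{-\lambda_j})\le2^r.$$

By Markov's inequality and (2), outside an event of probability $2e^{-\Lambda}$, the condition $L\le\Lambda$ implies

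$$L\ge-\Lambda\qquad\text{and}\qquad\prod_jN_j\le e^{3\Lambda}.\tag{4}$$

*2) Transmission.* If $r=1$, nothing is sent at this stage. The *candidates* of $\mathcal P_2$ are its first $\lfloor e^{3\Lambda}\rfloor$ symbols.

If $r>1$, put $s=\lceil10\Lambda/r\rceil$, and label each prefix with a shared random sequence of $s$-bit blocks. First consider an ideal procedure with access to an equality oracle. In each *phase*, the speaker sends the next block of the label of its symbol. The listener guesses the first symbol in its ranking that fits the blocks received in this round, or an arbitrary symbol if none fits. The oracle announces whether the guess is right, and if so, the next round begins.

Given the $\xi$'s, the rounds have independent durations, and round $j$ lasts more than $t\ge1$ phases with probability at most $N_j2^{-st}$. Let $t_j=\max\{1,\lceil(\log N_j)/s\rceil\}$. Under (4), we have $\sum_jt_j\le2r$. For $g\ge1$, round $j$ lasts at least $t_j+1+g$ phases with probability at most $2^{-sg}$. Take a union bound over the ways to write $r$ as a sum of $r$ nonnegative integers. It shows that more than $4r$ phases are needed with probability at most $4^r2^{-sr}\le e^{-\Lambda}$.

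We now remove the oracle. The parties keep a common record of blocks and answers, from which each derives its own version of the path. They perform the following step $6r$ times:

- Compare the two versions using a fresh $s$-bit hash.
- If they are found to differ, delete the last phase of the record.
- Otherwise, unless all $r$ rounds are complete, append a phase, using another fresh $s$-bit hash as the oracle.

Call a step *bad* if one of its fresh hashes has a collision. Given the past, this has probability at most $2^{1-s}$.

The record can first depart from the ideal one only through a wrongly accepted guess, and then the two versions differ. Consider the distance from the record to the complete ideal record, in the tree of all records. Once zero, it stays zero. Until then, a good step decreases it by one, and a bad step increases it by at most one. The probability of at least $r$ bad steps is at most $2^{6r}2^{(1-s)r}\le e^{-\Lambda}$. With fewer bad steps, an ideal record of at most $4r$ phases is reached.

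If the final record completes $r$ rounds, the only candidate of $\mathcal P_2$ is its version of the path. Otherwise it has no candidate. Whenever two complete versions agree, they equal $U$.

*3) Decision.* Write $L=f_L+g_L$, $F=f_F+g_F$, and $J=[J_-,J_+]$. Party $\mathcal P_1$ sends an $11\Lambda$-bit hash of $(u,\lfloor f_L(u,x)\rfloor,\lfloor f_F(u,x)\rfloor)$, where $u$ is its version of the path. Party $\mathcal P_2$ accepts if this matches the hash of a triple $(u,a,a')$ in which $u$ is a candidate and the integers $a,a'$ satisfy

$$a+g_L(u,y)\in[-\Lambda-1,\Lambda],\qquad a'+g_F(u,y)\in[J_--1,J_+].$$

There are at most $e^{6\Lambda}$ such triples, so a false match has probability at most $e^{-\Lambda}$. A true match implies $L\le\Lambda+1$ and $\mathrm{dist}(F,J)\le1$. Conversely, if $L\le\Lambda$ and $F\in J$, a true match occurs outside the exceptional events above, whose total probability is at most $4e^{-\Lambda}$. ∎

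### B. Proof of Theorem 1

We use the following property of information projections [7, Theorem 3.2]. On a finite set, the projection $R$ of a positive distribution $R_0$ onto a linear family lies in the closure of the corresponding exponential family through $R_0$. Moreover, $D(R'\|R_0)=D(R'\|R)+D(R\|R_0)$ for every $R'$ in the linear family.

Suppose $\mu\ll\nu$, and apply this with $R_0=\nu W$, restricted to its support, and $R'=\mu W$. We obtain a sequence of additive functions $F$ along which

$$\mathbb E_\nu e^F=1,\qquad \mathbb E_\mu F\to D_W(\mu\|\nu),\qquad\mathbb E_\nu[Fe^F]\to D_W(\mu\|\nu).\tag{5}$$

We have no useful bound on the variance of these functions. In its place we use an estimate in the spirit of Feige's inequality [8].

**Lemma 10.** *Let $Z$ be a sum of i.i.d. finite-valued random variables with mean zero, each at most $B>0$. With $\sigma=\max\{B,\mathbb E|Z|\}$, we have $\Pr[Z\ge\sigma/4-3B]\ge1/384$.*

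*Proof.* If $\sigma=B$, then $\Pr[|Z|\le2B]\ge1/2$. Otherwise $\mathbb EZ^+=\sigma/2$. By Doob's inequality, some partial sum exceeds $\sigma$ with probability at most $1/2$, and the first one to do so is at most $2\sigma$. Restarting the sum at that time gives $\Pr[Z>2j\sigma]\le2^{-j}$. Hence

$$\mathbb E(Z^+)^2\le4\sigma^2\sum_{j\ge0}(2j+1)2^{-j}=24\sigma^2.$$

The Paley–Zygmund inequality gives $\Pr[Z\ge\sigma/4]\ge1/384$. ∎

Now fix an $r$-round $W$ with $D:=D_W(P\|Q_\varepsilon)\ge b/n$, and write $I=I_P(W)$. Since $P\le Q_\varepsilon/\varepsilon$, we have $D\le b$. By (5), there is an additive $F$ with

$$\mathbb E_{Q_\varepsilon}e^F=1,\qquad\mathbb E_PF\ge0.9D,\qquad\mathbb E_{Q_\varepsilon}[Fe^F-e^F+1]\le2D.$$

Put $B=b+3$. The function $ze^z-e^z+1$ is nonnegative, and it is at least $ze^z/2$ for $z\ge2$. Therefore

$$\mathbb E_P(F-B)^+\le\varepsilon^{-1}e^{-B}\,\mathbb E_{Q_\varepsilon}[Fe^F;\,F>B]\le4e^{-3}D\le0.2D.$$

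So $a:=\mathbb E_P\min\{F,B\}\ge0.7D$. Take $m=\lceil6B/D\rceil\le7B/D$, which makes $ma\ge4B$.

Under $P$, write $F_m=ma+Z+Z'$, where $Z$ sums the terms $\min\{F,B\}-a$ and $Z'$ sums the terms $(F-B)^+$. Let $\sigma$ be as in Lemma 10. Then $Z'\ge0$ and $\mathbb E[Z^++Z']\le2\sigma$. By that lemma and Markov's inequality, $F_m$ lies in

$$J_0=[\,ma+\sigma/4-3B,\ \ ma+2000\sigma\,]$$

with probability at least $1/384-1/1000$.

By (3), choose a predictor with $\mathbb E_PL_m\le mI+1$. Apply Lemma 9 to the statistic $4F_m/\sigma$, the interval $(4/\sigma)J_0$, and $\Lambda=\lceil10^4(mI+r+b)\rceil$.

Under $P$, (2) gives $\Pr[L_m>\Lambda]\le10^{-4}$, so the protocol accepts with probability at least $10^{-3}$. Every point within $\sigma/4$ of $J_0$ is at least $B$. Hence, under $Q_\varepsilon$, the protocol accepts with probability at most

$$\Pr[F_m\ge B]+e^{-\Lambda}\le e^{-B}+e^{-\Lambda}\le\varepsilon.$$

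Run $4000$ independent copies, and declare $\mathcal H_0$ if at least two accept. The errors are at most $1/4$ and $\binom{4000}2\varepsilon^2\le\varepsilon$. This test of $P$ against $Q_\varepsilon$ uses $O(b/D)=O(n)$ samples and $O(bI/D+r+b)$ bits.

To test against $Q$, the parties first replace each sample, independently with probability $\varepsilon$, by a shared draw from $P$. This preserves $P$ and turns $Q$ into $Q_\varepsilon$. Optimizing over $W$ completes the proof. ∎

### C. Proof of Theorem 4, part 1

Choose an additive $F$ with $\Delta:=\mathbb E_PF-\mathbb E_QF>0$ and $\mathbb E_PF^2+\mathbb E_QF^2\le2\Delta^2/S_W$. Let $m=\lceil320/S_W\rceil$, and scale $F$ so that $m\Delta=4$. The statistic $F_m-m\mathbb E_PF$ has mean $0$ under $P$ and mean $-4$ under $Q$. Its variance is at most $0.1$ under both.

By (2) and (3), some predictor has $\mathbb E_PL_m\le2mI_M(W)+1$. Apply Lemma 9 with $J=[-1,1]$ and $\Lambda=r+\lceil40(mI_M(W)+1)\rceil$, and declare $\mathcal H_0$ on acceptance. By Chebyshev's inequality and (2), both errors are below $1/4$. ∎

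## IV. Proof of the lower bounds

### A. From a test to a channel

For one-way tests, the next lemma is the coupling argument of [22].

**Lemma 11.** *Consider a test with $n$ samples, $l$ bits, and $r$ rounds. Let $p_\nu$ be its probability of declaring $\mathcal H_0$ when the samples have law $\nu$. For every $\mu$, there is an $r$-round channel $W$ such that*

$$nI_\mu(W)\le l\qquad\text{and}\qquad nD_W(\mu\|\nu)\ge d(p_\mu\|p_\nu)\quad\text{for all }\nu.$$

*Proof.* There are finitely many deterministic tests with these parameters, so we may take the shared randomness to be finite. Let $\Pi$ consist of this randomness and the messages. Its kernel factors as $\kappa(\pi|x^n,y^n)=\alpha(\pi,x^n)\beta(\pi,y^n)$.

Define a channel $W^{(i)}$ with input $(x_i,y_i)$ as follows. Party $\mathcal P_1$ draws the shared randomness, and draws $X^{i-1}$ and $Y_{i+1}^n$ from the marginals of $\mu$. It includes all of these in its first message. Party $\mathcal P_1$ privately draws $X_{i+1}^n$ given $Y_{i+1}^n$, and $\mathcal P_2$ privately draws $Y^{i-1}$ given $X^{i-1}$, both according to $\mu$. They then run the test. The output is $U^{(i)}=(\Pi,X^{i-1},Y_{i+1}^n)$. As it is the transcript of an $r$-round private-coin protocol, $W^{(i)}$ is an $r$-round channel.

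Let $W$ announce a uniformly random $i$ in its first message and run $W^{(i)}$. Then $I_\mu(W)$ and $D_W(\mu\|\nu)$ are the averages of the corresponding quantities for the $W^{(i)}$.

Under $\mu^n\kappa$, independence of the samples gives

$$I(U^{(i)};X_i|Y_i)=I(\Pi;X_i|X^{i-1},Y_i^n)\le I(\Pi;X_i|X^{i-1},Y^n).$$

A symmetric bound holds for $Y_i$. Summing over $i$,

$$nI_\mu(W)\le I(\Pi;X^n|Y^n)+I(\Pi;Y^n|X^n)\le l.$$

The last step holds because each message contributes to only one of the two terms, and contributes at most its conditional entropy.

For the second claim, let $\rho_i$ be the law of $(\Pi,X^i,Y_{i+1}^n)$ under $\mu^n\kappa$. Let $\alpha_i$ be the average of $\alpha$ over $X_{i+1}^n$ given $y_{i+1}^n$, and let $\beta_i$ be the average of $\beta$ over $Y^{i-1}$ given $x^{i-1}$. Writing $\mu_X,\mu_Y$ also for their powers,

$$W^{(i)}=\mu_X(x^{i-1})\,\mu_Y(y_{i+1}^n)\,\alpha_i\beta_i,\qquad\rho_i=\mu_X(x^i)\,\mu_Y(y_{i+1}^n)\,\alpha_i\beta_{i+1}.$$

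Wherever the denominator is positive, the following product telescopes:

$$\prod_{i=1}^nW^{(i)}\Big/\prod_{i=1}^{n-1}\rho_i=\alpha_n\beta_1=\kappa.\tag{6}$$

We may assume $D_W(\mu\|\nu)<\infty$. Let $R_i$ attain $D_{W^{(i)}}(\mu\|\nu)$. It is a law of $(\Pi,X^i,Y_i^n)$ with marginals $\rho_{i-1}$ and $\rho_i$.

Draw $(\Pi,Y^n)$ from $\rho_0$. Then, for $i=1,\dots,n$, draw $X_i$ from $R_i(\cdot|\Pi,X^{i-1},Y_i^n)$. By induction, $(\Pi,X^i,Y_i^n)$ has law $R_i$. The joint law is $R=\prod_{i=1}^nR_i\big/\prod_{i=1}^{n-1}\rho_i$. By (6),

$$\frac R{\nu^n\kappa}=\prod_{i=1}^n\frac{R_i}{\nu W^{(i)}}$$

on the support of $R$, and so $D(R\|\nu^n\kappa)=nD_W(\mu\|\nu)$.

The decision is a function of $(\Pi,Y^n)$, which has the same law under $R$ as under $\mu^n\kappa$. The data processing inequality completes the proof. ∎

### B. Making a test tolerate contamination

A given test need not work against $Q_\varepsilon$, because it may see about $n\varepsilon\gg1$ contaminated samples. We show that a test this sensitive to contamination can be used to build another that tolerates it.

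**Lemma 12.** *Let $\varepsilon\le\varepsilon_0$. If there is an $(n,l,r,1/4,\varepsilon)$-test of $P$ against $Q$, then there is an $(n,O(l+r+b),r^*,1/4,\varepsilon^{1/4})$-test of $P$ against $Q_\varepsilon$.*

*Proof.* Put $\eta=\varepsilon^{1/4}$. If $p_{Q_\varepsilon}\le\eta$, the given test works. Otherwise,

$$d(p_Q\|p_{Q_\varepsilon})\ge(\sqrt\eta-\sqrt\varepsilon)^2\ge\eta/2.$$

Apply Lemma 11 with $\mu=Q$ and $\nu=Q_\varepsilon$, and let $\Lambda=l+r+\lceil b\rceil$. By (3), the resulting channel has a predictor with $\mathbb E_QL\le\Lambda/n$. By (5), there is an additive $F$ with $\mathbb E_{Q_\varepsilon}e^F=1$ and $\mathbb E_QF\ge\eta/(4n)$.

Let $G=F-\mathbb E_QF$. Jensen's inequality gives $\mathbb E_Qe^G\ge1$, and so

$$1-\varepsilon+\varepsilon\,\mathbb E_Pe^G\le\mathbb E_{Q_\varepsilon}e^G\le1-\frac\eta{8n}.\tag{7}$$

Thus $\mathbb E_Pe^G\le1-\eta/(8n\varepsilon)$.

The cost $L$ may be large under $P$. We handle this by counting a large cost as evidence for $P$. Define

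$$Z=\exp\Big(\frac G4-\frac L{4\Lambda}\Big),\qquad h=1-\mathbb E_PZ.$$

By (2) and Jensen's inequality, $\mathbb Ee^{-L/\Lambda}\le1$ under every input law. Hölder's inequality then gives $\mathbb E_PZ\le(\mathbb E_Pe^G)^{1/4}$, whence

$$\frac{\eta}{32n\varepsilon}\le h<1.$$

Jensen's inequality also gives $\mathbb E_QZ\ge1-1/(4n)$. Therefore

$$1-\mathbb E_{Q_\varepsilon}Z\le\frac1{4n}+\varepsilon h\le\frac{9\varepsilon h}\eta.\tag{8}$$

The new test uses $m=\lceil3/h\rceil\le4/h\le n$ samples. It applies Lemma 9 to $G_m$ with $J=[-1,1]$ and the above $\Lambda$, and declares $\mathcal H_1$ on acceptance. To analyze it, put

$$A_1=e^{G_m/2},\qquad A_2=e^{-L_m/(2\Lambda)}.$$

Then $\sqrt{A_1A_2}$ is a product of $m$ independent copies of $Z$.

Under $P$, this product has mean at most $e^{-3}$. It is at least $e^{-1}$ when $|G_m|\le2$ and $L_m\le\Lambda+1$. So the protocol accepts with probability at most $e^{-2}+\varepsilon<1/4$.

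Under $Q_\varepsilon$, we have $\mathbb EA_1^2\le1$ by (7), and $\mathbb EA_2^2\le1$. Using $A_1+A_2\ge2\sqrt{A_1A_2}$ and (8),

$$\mathbb E\big[(1-A_1)^2+(1-A_2)^2\big]\le4-4\,\mathbb E\sqrt{A_1A_2}\le144\,\varepsilon/\eta.$$

If $|G_m|>1$ or $L_m>\Lambda$, the quantity in brackets is at least $(1-e^{-1/2})^2>0.15$. Hence the protocol rejects with probability at most $960\varepsilon/\eta+4\varepsilon\le\eta$. ∎

### C. Proof of Theorem 2

Given an $(n,l,r,1/4,\varepsilon)$-test, apply Lemma 12, and then Lemma 11 with $\mu=P$ and $\nu=Q_\varepsilon$. We obtain an $r^*$-round channel with

$$nI_P(W)=O(l+r+b),\qquad nD_W(P\|Q_\varepsilon)\ge\frac34\cdot\frac b4-\ln2\ge\frac b8.$$

This channel is feasible for $\Gamma_{r^*}(8n,\varepsilon)$, and its value is $O(l+r+b)$. ∎

### D. Proof of Theorem 4, part 2

Reduce both errors to $\varepsilon_0$ by repetition, and apply Lemma 12 to obtain a test of $P$ against $Q_{\varepsilon_0}$. Do the same again, with the roles of these two hypotheses exchanged. The resulting test has $n'=O(n)$ samples, $l'=O(l+r)$ bits, and $r^*$ rounds.

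Its probability $p(t)=p_{Q_t}$ changes by at least $1/2$ between $t=\varepsilon_0$ and $t=1-\varepsilon_0+\varepsilon_0^2$. So $|p'(t)|\ge1/2$ for some $t$ in this interval. Put $\mu=Q_t$, which satisfies $\mu\ge\varepsilon_0M$, and take $W$ from Lemma 11. Since $\mathbb E[L|X,Y]\ge0$, (3) gives

$$I_M(W)\le I_\mu(W)/\varepsilon_0=O((l+r)/n).$$

Let $\psi=(P-Q)/\mu$, and let $F$ be the orthogonal projection of $\psi$ onto the additive functions in $L^2(\mu W)$. For small $s$, the distribution $R=(1+s(\psi-F))\,\mu W$ has the same $(U,X)$- and $(U,Y)$-marginals as $\mu W$. By Lemma 11 and Pinsker's inequality,

$$2\big(p(t+s)-p(t)\big)^2\le n'D(R\|Q_{t+s}W)=\tfrac12n's^2\,\mathbb E_\mu F^2+o(s^2).$$

Hence $\mathbb E_\mu F^2\ge1/n'$. Finally,

$$\mathbb E_PF-\mathbb E_QF=\mathbb E_\mu[\psi F]=\mathbb E_\mu F^2,\qquad\mathbb E_PF^2+\mathbb E_QF^2\le\frac2{\varepsilon_0}\mathbb E_\mu F^2,$$

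which gives $S_W\ge\varepsilon_0/(2n')$. ∎

## V. Proofs of the consequences

### A. Proof of Theorem 5

If $P$ and $Q$ have different marginals, then $\varrho=\infty$ and one bit suffices. So assume that the marginals agree. If $v_1(f)=0$, then $f(X)$ is almost surely a function of $Y$, and the left side of (1) vanishes. The same holds if $v_2(g)=0$.

For the upper bound, take $f,g$ for which the left side of (1) equals some $\Delta>0$. For $u\in\{-1,1\}$ and small $\gamma>0$, let

$$W(u|x)=\frac{1+\gamma uf(x)}2,\qquad F=u\big(g(y)-\mathbb E_M[g(Y)|X=x]\big).$$

Then $I_M(W)=\gamma^2v_1(f)/2+o(\gamma^2)$. Since $|\mathbb E_PF-\mathbb E_QF|=\gamma\Delta$, we have $S_W\ge\gamma^2\Delta^2/(2v_2(g))$. Theorem 4 gives a one-way test with $O(1+v_1(f)v_2(g)/\Delta^2)$ bits. Now optimize over $f$ and $g$.

For the lower bound, we may assume $\varrho\le1$. A real matrix has the same operator norm over $\mathbb C$, so (1) extends to complex $f,g$. Both $v_1(f)$ and $v_2(g)$ are at most $\mathbb E_M|f-g|^2$. Let $M_z=M+z(P-Q)$. For complex $z$ with $|z|\le1/(2\varrho)$,

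$$\mathrm{Re}\sum_{x,y}M_z(x,y)f(x)\overline{g(y)}\le\mathrm{Re}\,\mathbb E_M[f\bar g]+\tfrac12\mathbb E_M|f-g|^2=\tfrac12\big(\mathbb E_M|f|^2+\mathbb E_M|g|^2\big).$$

So $M_z$ has norm at most $1$ as a form on $L^2(M_X)\times L^2(M_Y)$, and so do its tensor powers.

A deterministic $l$-bit test declares $\mathcal H_0$ on a union of at most $2^l$ disjoint rectangles $A_i\times B_i$. The mass $p(z)$ of this union under $M_z^{\otimes n}$ is a polynomial in $z$. On the disc $|z|\le1/(2\varrho)$,

$$|p(z)|\le\sum_i\sqrt{M_X^n(A_i)M_Y^n(B_i)}\le2^{l/2}.$$

Averaging extends this bound to randomized tests. The Schwarz lemma, applied to $p(z)-p(-z)$, gives

$$\tfrac12\le p(\tfrac12)-p(-\tfrac12)\le2\varrho\,2^{l/2}.$$

Hence $l\ge2\log(1/\varrho)-4$. ∎

### B. Proof of Corollary 6

Theorem 3 of [17] with $p=q=2$ gives $C_1(1/4,\varepsilon)\ge\log(1/\varepsilon)-1$. So, by Corollary 3, it suffices to evaluate $\Gamma_1(\infty,\varepsilon)$.

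Denote the numerator and the denominator in the statement by $c(\nu)$ and $e(\nu)$. For a one-round channel, let $\nu^u_X=P_{X|U=u}$. Then

$$I_P(W)=\mathbb E\,c(\nu^U),\qquad D_W(P\|Q_\varepsilon)=\mathbb E\,\tilde e(\nu^U),$$

where $\tilde e(\nu)$ is the least divergence of a coupling of $\nu_X$ and $\nu_Y$ from $\nu_X\cdot((1-\varepsilon)P_Y+\varepsilon P_{Y|X})$. We claim that $e\le\tilde e\le4e$. The first inequality is data processing.

For the second, let $\omega=(1-\varepsilon)P_Y+\varepsilon\nu_Y$ and $\lambda=\nu_Y/\omega\in[0,1/\varepsilon)$. Draw $(X,Y)\sim\nu_XP_{Y|X}$, and set a flag $T=1$ with probability $\varepsilon\lambda(Y)$. If $T=0$, redraw $X$ independently from its conditional law $\nu_{X|T=0}$. This gives a coupling of $\nu_X$ and $\nu_Y$.

Compare it with the reference law, flagged by its mixture component. The likelihood ratio is $\lambda(y)$ when $T=1$, and $\lambda(y)\nu_{X|T=0}(x)/\nu_X(x)$ when $T=0$. Hence

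$$\tilde e-e\le\Pr[T=0]\,D(\nu_{X|T=0}\|\nu_X)\le\Pr[T=0]\,D(\nu_{Y|T=0}\|\nu_Y).$$

With $w=1-\varepsilon\lambda$, the right side equals $\min_{a>0}\mathbb E_{\nu_Y}[w\ln(w/a)-w+a]$. Taking $a=1-\varepsilon$ and using $\ln z\le z-1$ bounds it by

$$\frac{\varepsilon^2\,\mathbb E_\omega[\lambda(\lambda-1)^2]}{1-\varepsilon}.$$

On the other hand,

$$e=\mathbb E_\omega[\lambda\ln\lambda-\lambda+1]\ge\mathbb E_\omega\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}.$$

Since $\lambda\le1/\varepsilon$, we get $\tilde e-e\le2e/(1-\varepsilon)\le3e$, as claimed.

Finally, $\mathbb Ec(\nu^U)/\mathbb Ee(\nu^U)\ge\inf_\nu c(\nu)/e(\nu)$. For the reverse direction, fix $\nu$ and take a binary $U$ with $\nu^1=\nu$ and $\Pr[U=1]=\gamma\to0$. The other posterior contributes $o(\gamma)$ to both averages, so their ratio tends to $c(\nu)/e(\nu)$. ∎

### C. Proof of Corollary 7

The upper bound follows from repetition and a majority vote. For the lower bound, assume $\varepsilon\le\delta$, exchanging the hypotheses if necessary. Given a one-way test with $l$ bits, Lemma 11 gives $nI_P(W)\le l$ and

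$$nD_W(P\|Q)\ge\tfrac34b-\ln2\ge b/4.$$

Let $\tau'=\min\{\tau,\varepsilon_0\}$. Then $Q=(1-\tau')Q'+\tau'P$ for some distribution $Q'$. Apply the last sentence of Theorem 1 to $P$, $Q'$, and $\tau'$. It gives $C_1(1/4,1/4)=O_\tau(1+l/b)$, which is the claim. ∎

### D. Proof of Theorem 8

*A common statistic.* As in [5], we apply the minimax theorem to a score penalized by cost. Let $A=10^4$. For a channel, a predictor, and an additive $F$, define

$$\Psi(P,Q)=\mathbb E_PF-\mathbb E_QF-A\,(\mathbb E_P+\mathbb E_Q)\big[F^2+L/\Lambda\big].$$

Fix a pair, and take the channel given by Theorem 4. It has $O(l+1)$ rounds and a predictor with $\mathbb E_ML=O((l+1)/n)$. A suitably scaled $F$ makes the terms without $L$ at least $S_W/(8A)\ge1/(8AKn)$. Hence there are $\Lambda=O(l+1)$ and $N=O(n)$, the same for all pairs, such that each pair has a choice with $\Psi>2/N$. We take $\Lambda$ to be an integer exceeding both $A$ and the number of rounds.

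The function $\Psi$ is affine in $(P,Q)$. By compactness, finitely many choices cover all pairs. By the minimax theorem, some mixture of them has $\Psi\ge2/N$ on all of $\mathcal A_0\times\mathcal A_1$. This mixture is itself a valid choice: $\mathcal P_1$ announces the component in its first message, and the predictor uses the same weights.

It follows that there is a constant $c$ such that, for all $P\in\mathcal A_0$ and $Q\in\mathcal A_1$,

$$\mathbb E_PF-A\,\mathbb E_P[F^2+L/\Lambda]\ge c+\frac1N,\qquad\mathbb E_QF+A\,\mathbb E_Q[F^2+L/\Lambda]\le c-\frac1N.$$

Let $\mu\in\mathcal A_0\cup\mathcal A_1$ be the true law, and put $\theta=\mathbb E_\mu F-c$. The sign of $\theta$ identifies the hypothesis, and

$$|\theta|\ge1/N+A\,\mathbb E_\mu[F^2+L/\Lambda].\tag{9}$$

Since $\mathbb EL\ge0$ and $\mathbb EF^2\ge(\mathbb EF)^2$, the same two inequalities give $|c|\le1/(4A)$ and $|\mathbb E_\mu F|\le2/A$. In particular, $|\theta|\le1$.

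*Finding the scale.* A *probe* $(m,J)$ applies Lemma 9 to $F_m-mc$ on $m$ fresh samples, and $\mathcal P_2$ announces the result. It costs $O(l+1)$ bits for any $m$. By (9) and (2), the statistic has mean $m\theta$ and variance at most $m|\theta|/A$, and $\Pr[L_m>\Lambda]\le(m|\theta|+1)/A$.

By Chebyshev's inequality, the probe $(m,[-2,2])$ accepts with probability at least $0.99$ if $m|\theta|\le1$, and at most $0.01$ if $m|\theta|\ge4$. Let $j^*$ be the largest integer with $4^{j^*}|\theta|\le1$, so that $0\le j^*\le\log_4N$. The probe with $m=4^j$ then answers "is $j\le j^*$?" with error at most $0.01$, except when $j=j^*+1$. For $j<0$ and $j>\log_4N$, the answer is known without a probe.

Restrict $j$ to a random residue class modulo $20$. It avoids $j^*+1$ with probability $0.95$. Noisy binary search [9] locates a threshold among $T$ ordered items with probability $0.95$, using $O(\log T)$ comparisons that each err independently with probability at most $0.01$. Hence, with probability at least $0.9$, a total of $O(\log\log n)$ probes finds $j_0$ with $j_0\le j^*\le j_0+19$.

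*Finding the sign.* Run the probes $(4^j,[2,18])$ for $\max\{0,j_0\}\le j\le j_0+21$, and declare $\mathcal H_0$ if any of them accepts.

If $\theta>0$, the probe with $j=j^*+2$ has $4<m\theta\le16$, and it accepts with probability at least $0.99$. If $\theta<0$, each probe accepts with probability at most

$$\frac{m|\theta|}{A(1+m|\theta|)^2}+e^{-\Lambda}\le\frac1{4A}+e^{-\Lambda}.$$

Both errors are therefore below $1/4$. Each probe uses $O(n)$ samples, which proves the first assertion.

*Tightness.* On $\{0,1\}^2$, let

$$\mathcal A_0=\{\mu:\mathbb EX-\mathbb EY\ge1/k\},\qquad\mathcal A_1=\{\mu:\mathbb EX-\mathbb EY\le-1/k\}.$$

Every pair differs by at least $1/k$ in one marginal, so it can be tested with one bit and $n=O(k^2)$ samples.

A single test for all pairs, however, compares an even integer $a\in[0,k]$ held by $\mathcal P_1$ with an odd integer $a'\in[0,k]$ held by $\mathcal P_2$. The parties simply generate independent bits with means $a/k$ and $a'/k$. Comparing $t$-bit integers requires $\Omega(\log t)$ bits of public-coin communication [21]. So the test needs $\Omega(\log\log k)=\Omega(\log\log n)$ bits. ∎

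## VI. Concluding remarks

Our constants are universal but large, and we have not tried to optimize them. The results therefore complement the exact constants of [17] for symmetric sources.

Two ranges of error are not fully covered. First, Theorem 2 gives no information about tests that use far fewer than $\log(1/\varepsilon)$ bits. Such tests do not exist for independence testing, but they do exist for other pairs, such as those with different marginals. Second, when both errors are small, we have a characterization only for one-way tests with a bounded likelihood ratio.

In Theorem 8, the example does not rule out an additive $O(\log\log n)$ in place of the multiplicative factor. Finally, our scheme relies on the listener's samples to decode each message. It does not extend to the separate decision center mentioned in [17], and a formula of the same generality for that model remains to be found.

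## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, pp. 533–542, 1986.

[2] A. Andoni, T. Malkin, and N. Shekel Nosatzki, "Two party distribution testing: Communication and security," arXiv:1811.04065, 2018.

[3] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, no. 3, pp. 1327–1363, 2013.

[4] A. Bassilakis, A. Drucker, M. Göös, L. Hu, W. Ma, and L.-Y. Tan, "The power of many samples in query complexity," arXiv:2002.10654, 2020.

[5] S. Ben-David and E. Blais, "A new minimax theorem for randomized algorithms," in *Proc. FOCS*, 2020.

[6] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, pp. 6058–6069, 2014.

[7] I. Csiszár and P. C. Shields, "Information theory and statistics: A tutorial," *Found. Trends Commun. Inf. Theory*, vol. 1, no. 4, pp. 417–528, 2004.

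[8] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, no. 4, pp. 964–984, 2006.

[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, pp. 1001–1018, 1994.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[11] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, pp. 759–772, 1987.

[12] N. Harms and A. Riazanov, "Better boosting of communication oracles, or not," in *Proc. FSTTCS*, 2024.

[13] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, no. 1, pp. 38–53, 1973.

[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

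[15] J. Liu, "A few interactions improve distributed nonparametric estimation, optimally," arXiv:2107.00211, 2021.

[16] A. Pensia, V. Jog, and P.-L. Loh, "The sample complexity of simple binary hypothesis testing," arXiv:2403.16981, 2024.

[17] K. R. Sahasranand and H. Tyagi, "Extra samples can reduce the communication for independence testing," in *Proc. IEEE ISIT*, 2018.

[18] ——, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

[19] P. Sawettamalya and H. Yu, "Gap-majority lemmas in communication complexity," arXiv:2607.07396, 2026.

[20] H. Shimokawa, T. S. Han, and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE ISIT*, 1994.

[21] E. Viola, "The communication complexity of addition," *Combinatorica*, vol. 35, no. 6, pp. 703–747, 2015.

[22] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.
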